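\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Optimal Size of Determinantal Coresets\\ for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) were proposed for building coresets in the hope that diverse samples could be smaller than independent ones. We determine how much smaller they can be for linear regression. With $d$ features, relative error $\eps$ and the usual inverse-probability weights, the best DPP needs
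\[
\Theta\left(d\,\eps^{-\frac{2d}{d+2}}\left(1+\frac{\log^2 d}{\log(d/\eps)}\right)\right)
\]
points on the worst data set. The constants are absolute, and the formula holds for all $d\ge1$ and $\eps\le1/2$. Independent sampling needs $\Theta(d\log(d+1)/\eps^2)$ points. Thus no kernel removes the coupon collector's logarithm at constant or inverse-polynomial accuracy, and the logarithm disappears when $\log(1/\eps)$ reaches the order of $\log^2d$. The lower bound holds for every sampling scheme with a stable generating polynomial, whatever its inclusion probabilities. The upper bound is attained, on every data set, by a projective DPP that can be computed in polynomial time.
\end{abstract}

\section{Introduction}

A coreset replaces a large data set by a few weighted points, on which every candidate parameter has nearly the same cost as on the full data. The standard construction draws points independently, with probabilities proportional to their sensitivities. \citet{tba} proposed to draw them from a determinantal point process instead. They showed that a projective DPP never has a larger variance than its iid counterpart, and observed gains in experiments on $k$-means and linear regression. They left open how many points a DPP really needs, and which kernel achieves that number.

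We answer both questions for linear regression, in the worst case over the data and up to absolute constants. Earlier work falls into four groups.
\begin{enumerate}
\item Independent sampling. In dimension $d$, sensitivity sampling gives an $\eps$-coreset with $O(d\log d/\eps^2)$ points \citep{rudelson,tropp}. The factor $\eps^{-2}$ is the Monte Carlo rate. The logarithm is that of the coupon collector.

\item DPPs against the Monte Carlo rate. \citet{bgst} proved that DPP coresets can have size $o(\eps^{-2})$. Other kernels, faster rates and further tasks are treated by \citet{jk}, \citet{wavelet} and \citet{cmrt}. These gains concern data drawn from a regular distribution in fixed dimension.

\item Negative dependence against the logarithm. Leveraged volume sampling \citep{dwh}, repeated projective DPPs \citep{nm} and pivotal sampling \citep{scmw} have all been analysed for least squares. Their general guarantees still contain $d\log d$, although pivotal sampling removes the logarithm for univariate polynomials. \citet{ks} showed that it is needed for one particular scheme, a union of random spanning trees. The survey of \citet{ku} describes it as unclear whether some variant of DPP sampling avoids the coupon collector's problem.

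\item Optimized weights. If points and weights may be chosen freely, $O(d/\eps^2)$ points suffice \citep{bss}, and Carath\'eodory's theorem gives an exact coreset with $O(d^2)$ points. These are not importance sampling estimators: they give no unbiased estimate of other sums over the data.
\end{enumerate}
Our results concern the second and third groups. We know of no earlier lower bound on regression coresets that holds for all kernels, and of no DPP that was shown to improve on the order $d\log d/\eps^2$ for every data set.

\subsection{Contributions}

\noindent\textbf{Theoretical contributions.} We prove two theorems.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the optimal size of a DPP coreset, in every dimension and at every accuracy. The answer is the same for DPPs, $m$-DPPs, projective DPPs and the much larger class of stable designs.
\item Theorem~\ref{thm:coupon} shows that stable designs need order $d\log d$ points merely to keep the estimated cost above a fixed fraction of the true cost. For inverse-probability weights, this answers the question recorded by \citet{ku} in the negative.
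\end{itemize}

Both sides of the formula come from one phenomenon: a negatively dependent sample of size $m$ can balance about $s=\log m/\log d$ features of each point. For the lower bound, we give each point several times more than $s$ active features, so that most features fluctuate as they would under iid sampling. For the upper bound, we show that any data set can be cut into $d^{O(s)}$ cells so that the covariance of the sampled matrix is $s$ times smaller than the general iid bound. On both sides, $\log d$ becomes $1+(\log d)/s$.

\medskip
\noindent\textbf{Algorithmic contribution.} The optimal order is attained by a block-diagonal projection kernel, computable in time polynomial in $d$ and in the number of data points. Sampling from it amounts to drawing one point per block.

\subsection{Organization of the paper}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:thms} states the theorems and compares them with the iid case. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the kernel. Section~\ref{sec:concl} concludes. Three probabilistic lemmas are proved in the appendices.

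\section{Background}\label{sec:back}

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a vector $\pi$ and a set of indices $A$, we write $\pi(A)=\sum_{i\in A}\pi_i$.

\subsection{Problem considered}

The data are $n$ points $z_i=(x_i,y_i)\in\R^d\times\R$. Throughout, $D=d+1$. The cost of $\theta\in\R^d$ and the Gram matrix of the data are
\[
L(\theta)=\sum_{i=1}^n(y_i-x_i^\top\theta)^2,\qquad G=\sum_{i=1}^n z_iz_i^\top\in\R^{D\times D}.
\]

\subsection{Importance sampling and coresets}

A \emph{design} is a bounded random vector $\xi\in\{0,1,2,\dots\}^n$ with $\pi_i=\E\xi_i>0$ for all $i$. Here $\xi_i$ counts how often point $i$ is drawn. The \emph{size} of the design is $m=\sum_i\pi_i$. The importance sampling estimators are
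\[
\hat L(\theta)=\sum_i\frac{\xi_i}{\pi_i}(y_i-x_i^\top\theta)^2,\qquad
\hat G=\sum_i\frac{\xi_i}{\pi_i}z_iz_i^\top .
\]
The sample is an \emph{$\eps$-coreset} if $|\hat L(\theta)-L(\theta)|\le\eps L(\theta)$ for all $\theta$. Multiples of the vectors $(\theta,-1)$ are dense in $\R^D$, so this is equivalent to
\begin{equation}\label{eq:coreset}
(1-\eps)G\preceq\hat G\preceq(1+\eps)G .
\end{equation}

\begin{definition}[Optimal size]
A design \emph{succeeds} if \eqref{eq:coreset} holds with probability at least $0.99$. For a class $\mathcal C$ of designs, $m_{\mathcal C}(d,\eps)$ is the supremum, over all finite data sets in $\R^d\times\R$, of the infimum of the sizes of the successful designs in $\mathcal C$.
\end{definition}

The design, including its inclusion probabilities, may depend on the data and on $\eps$ in any way.

\subsection{Sensitivity and iid sampling}

The sensitivity of point $i$ is $\sigma_i=z_i^\top G^+z_i$, where $G^+$ is the pseudo-inverse. This is the formula of \citet{tba}, written in terms of $z_i$. The total sensitivity is $\operatorname{rank}G\le D$. It is classical that
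\[
m_{\rm iid}(d,\eps)\asymp \frac{D\log D}{\eps^2}.
\]
The upper bound is the matrix Chernoff inequality \citep{tropp}, with probabilities proportional to $\sigma_i$. The lower bound follows from binomial tail estimates when the data are the $D$ coordinate vectors.

\subsection{Determinantal point processes and stable designs}

A DPP with Hermitian marginal kernel $0\preceq K\preceq I$ is a random set $\mathcal S$ with $\P(A\subseteq\mathcal S)=\det K_A$ for all $A$. It is \emph{projective} if $K$ is a projection. An $m$-DPP gives each set of size $m$ a probability proportional to the corresponding principal minor of a positive semi-definite matrix. Projective DPPs belong to both families.

\begin{definition}[Stable design]
A design is \emph{stable} if its generating polynomial $p(\zeta)=\E\prod_i\zeta_i^{\xi_i}$ does not vanish when all the $\zeta_i$ have positive imaginary part.
\end{definition}

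Without repetitions, these are the strongly Rayleigh measures of \citet{bbl}. They include DPPs and $m$-DPPs, as well as conditional Poisson and pivotal sampling \citep{bj}. Directly from the definition, iid sampling is stable, and so is any sum of independent stable designs.

We use the following properties \citep{bbl}. Designs with repetitions reduce to the strongly Rayleigh case by polarization, as in Section~4 of that paper. Write $N_A=\sum_{i\in A}\xi_i$.
\begin{itemize}
\item[(S1)] $N_A$ is distributed as a sum of independent Bernoulli variables. Reweighting the law by $\kappa^{N_A}$, with $\kappa>0$, preserves stability.
\item[(S2)] $\xi$ is negatively associated. In particular, $\Cov(\xi_i,\xi_j)\le0$ for $i\ne j$, and increasing events that depend on disjoint sets of coordinates satisfy $\P(\bigcap_jE_j)\le\prod_j\P(E_j)$.
\item[(S3)] Let $k$ be the maximum of $\sum_i\xi_i$. Adding the coordinate $\xi_0=k-\sum_{i\ge1}\xi_i$ preserves stability.
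\end{itemize}
With this extra coordinate and $\pi_0=\E\xi_0$, define $w_{ij}=\pi_i\mathbf 1_{i=j}-\Cov(\xi_i,\xi_j)$ for $0\le i,j\le n$. For a DPP, $w_{ij}=|K_{ij}|^2$ when $i,j\ge1$. Every stable design satisfies
\begin{equation}\label{eq:w}
0\le w_{ij}\le\pi_i\pi_j,\qquad \sum_{j=0}^n w_{ij}=\pi_i .
\end{equation}
Nonnegativity follows from (S1) and (S2). The upper bound follows from $\xi_i\xi_j\ge\xi_i\mathbf 1_{i=j}$. The identity holds because $\sum_{j\ge0}\xi_j$ is constant.

\section{Coreset theorems}\label{sec:thms}

\subsection{The optimal size}

\begin{theorem}[Optimal size of DPP coresets]\label{thm:main}
For $d\ge1$ and $0<\eps\le1/2$, let
\[
\Phi(d,\eps)=d\,\eps^{-\frac{2d}{d+2}}\left(1+\frac{\log^2 d}{\log(d/\eps)}\right).
\]
Then
\[
c\,\Phi(d,\eps)\le m_{\rm stable}(d,\eps)\le m_{\rm projective}(d,\eps)\le C\,\Phi(d,\eps).
\]
In particular, the optimal size is of order $\Phi(d,\eps)$ for DPPs and for $m$-DPPs.
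\end{theorem}

The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Many analyses of least squares use only the left inequality in \eqref{eq:coreset}, with a constant in place of $1-\eps$. Even this requires the logarithm.

\begin{theorem}[The coupon collector cannot be avoided]\label{thm:coupon}
Let $0<\eta\le1/2$ and let $d$ be large enough in terms of $\eta$. There is a data set on which every stable design of size $m\le10^{-4}\eta^2d\log d$ satisfies
\[
\P(\hat G\succeq\eta G)\le\exp(-d^{1/5}).
\]
\end{theorem}

\subsection{Links with the iid case}

For $d\ge2$, Theorem~\ref{thm:main} has four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Accuracy & Optimal DPP size & Gain over iid\\\hline
$\log(1/\eps)\lesssim\log d$ & $d\,\eps^{-2}\log d$ & $1$\\
$\log d\lesssim\log(1/\eps)\lesssim\log^2d$ & $d\,\eps^{-2}\log^2d/\log(1/\eps)$ & $\log(1/\eps)/\log d$\\
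$\log^2d\lesssim\log(1/\eps)\lesssim d$ & $d\,\eps^{-2}$ & $\log d$\\
$d\lesssim\log(1/\eps)$ & $d\,\eps^{-2d/(d+2)}$ & $\eps^{-4/(d+2)}\log d$
\end{tabular}
\end{center}
Three comments clarify the scope of the result.
\begin{enumerate}
\item At fixed accuracy, the worst-case gain stays bounded as $d$ grows. This agrees with the experiments of \citet{tba}, in which the advantage of DPPs fades with the dimension. Particular data sets may allow much larger gains.
\item The choice of weights matters. A deterministic set is a DPP, so with free weights the construction of \citet{bss} would qualify. Our lower bounds do not cover Voronoi weights, nor DPPs with non-Hermitian kernels.
\item One has $\Phi(d,\eps)\gtrsim\min(d/\eps^2,d^2)\log d$. Importance sampling from a stable design therefore loses at least a factor $\log d$ against optimized weights, at every accuracy.
\end{enumerate}

\section{Lower bounds for stable designs}\label{sec:lower}

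A lower bound on the variance is not enough. The weights $1/\pi_i$ are arbitrary, so a large variance could come from rare events. Moreover, the logarithm comes from deviations of polynomially small probability. We use two lemmas, both proved in Appendix~\ref{app:stable}.

\subsection{A first argument: anti-concentration}

Let $F_1,\dots,F_n$ be vectors in a Euclidean space, and let $r>0$ and $0<\delta\le1$. Call $j\ge1$ a \emph{neighbour} of $i$ if $|F_i-F_j|<\delta|F_i|$. Call $i$ \emph{crowded} if its neighbours have total $\pi$-mass greater than $1/2$. A point that is not crowded is \emph{heavy} if $\delta|F_i|>20r$, and \emph{light} otherwise.

\begin{lemma}\label{lem:anti}
Let $\xi$ be stable. Suppose that $\sum_i\xi_iF_i$ lies in a fixed ball of radius $r$ with probability at least $0.99$. Then
\[
\P(\text{some heavy point is drawn})\le0.13,\qquad
\sum_{i\ {\rm light}}\pi_i|F_i|^2\le\frac{52\,r^2}{\delta^2}.
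\]
\end{lemma}

\subsection{A second argument: thinning}

The next lemma thins the sample on a set $A$. It bounds the effect on each point separately, which is what allows arbitrary weights.

\begin{lemma}\label{lem:thin}
Let $\xi$ be stable, $A\subseteq\{1,\dots,n\}$ and $0<\kappa<1$. Let $\Q$ be the law with density $\kappa^{N_A}/\E\kappa^{N_A}$ with respect to $\P$. Then:
\begin{itemize}
\item[(i)] for $i\in A$, \ $\E_\Q\xi_i\le\kappa\pi_i+(1-\kappa)\sum_{j\in A}w_{ij}\le\pi_i$;
\item[(ii)] for every event $E$, \ $\P(E)\ge\Q(E)^2\exp\big(-(1-\kappa)^2\pi(A)/\kappa\big)$.
\end{itemize}
\end{lemma}

\subsection{Application to data on the sphere}

\begin{proposition}\label{prop:sphere}
For $d\ge1$ and $\eps\le1/2$, \ $m_{\rm stable}(d,\eps)\ge c\,d\,\eps^{-2d/(d+2)}$.
\end{proposition}

\begin{proof}
Put $M=2m_{\rm stable}(d,\eps)$ and $\delta=(40M)^{-1/d}$. A successful design on nonzero data has size at least $0.99$, so $M\ge1$.

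If $u$ is uniform on the unit sphere of $\R^D$ and $a$ is a unit vector, then $1-\ip au^2$ has the ${\rm Beta}(d/2,1/2)$ law. It is therefore less than $\delta^2$ with probability at most $\delta^d$. Let $z_1,\dots,z_n$ be the union of many independent uniformly random orthonormal bases, so that $G=(n/D)I$. By the uniform law of large numbers for caps, we can fix a realization such that
\begin{equation}\label{eq:caps}
\#\{i:1-\ip a{z_i}^2<\delta^2\}\le2\delta^dn\quad\text{for every unit vector }a.
\end{equation}

Take a successful stable design of size $m\le M$ on these data, and put $F_i=z_iz_i^\top/(n\pi_i)$. Under \eqref{eq:coreset}, $|\sum_i\xi_iF_i-I/D|\le\eps/\sqrt D$. So Lemma~\ref{lem:anti} applies with $r=\eps/\sqrt D$.

The distance from $F_i$ to the line spanned by $F_j$ is $|F_i|(1-\ip{z_i}{z_j}^4)^{1/2}$. Hence any neighbour $j$ of $i$ satisfies $1-\ip{z_i}{z_j}^2<\delta^2$. By \eqref{eq:caps}, the $\pi$-mass of the neighbours of $i$, averaged over $i$, is at most $2\delta^dm\le1/20$. So at most $n/10$ points are crowded.

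Under \eqref{eq:coreset} we also have $\sum_i\xi_i|F_i|=\tr\hat G/n\ge1/2$. With probability at least $0.86$, this holds and no heavy point is drawn. Each term has expectation $1/n$, so Markov's inequality shows that at least $0.43n$ points are not heavy. Thus at least $0.33n$ points are light. By Cauchy--Schwarz and Lemma~\ref{lem:anti},
\[
0.33^2\le\Big(\sum_{i\ \rm light}\pi_i|F_i|\Big)^2\le m\,\frac{52\,\eps^2}{D\delta^2}\le\frac{C\eps^2M^{1+2/d}}{D}.
\]
The result follows, since $D^{d/(d+2)}\ge D/2$.
\end{proof}

\subsection{Application to sparse binary data}

Let $b=\lfloor\sqrt d\rfloor$, and divide the first $b^2$ features into $b$ blocks of size $b$. Let $1\le t\le s$ be integers with $s^4\le b$. For every block and every $s$-element subset $e$ of that block, take the data point $z_e=\mathbf 1_e$. If an invertible $G$ is wanted, one may add the remaining coordinate vectors of $\R^D$. This changes nothing, because a stable design restricted to a subset of the data is stable.

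Each of the $b^2$ features belongs to $\Delta=ns/b^2$ points. Consider a stable design of size $m$. For a feature $a$, define
\[
A_a=\{e:a\in e\},\qquad g_e=\frac1{\pi_e\Delta},\qquad
\Lambda_a=\frac{\hat G_{aa}}{G_{aa}}=\sum_{e\in A_a}g_e\xi_e,\qquad
\beta_a=\sum_{e,f\in A_a}g_ew_{ef}.
\]
Then $\E\Lambda_a=1$. Let $\Q_a$ be the law in Lemma~\ref{lem:thin} for $A=A_a$. Part (i) of that lemma gives
\begin{equation}\label{eq:tiltmean}
\E_{\Q_a}\Lambda_a\le\kappa+(1-\kappa)\beta_a .
\end{equation}
So $\beta_a$ measures how well the design protects feature $a$ against thinning.

For fixed $f$, the proportion of points $e$ with $|e\cap f|\ge t$ is at most $\binom st(s/b)^t\le b^{-t/2}$. Therefore
\begin{equation}\label{eq:overlap}
\frac1n\sum_e\pi\{f:|e\cap f|\ge t\}\le m\,b^{-t/2}.
\end{equation}
Split the pairs $(e,f)$ according to whether $|e\cap f|<t$. Using \eqref{eq:w} and \eqref{eq:overlap}, we obtain
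\begin{equation}\label{eq:averages}
\frac1{b^2}\sum_a\beta_a=\frac1n\sum_{e,f}\frac{w_{ef}}{\pi_e}\,\frac{|e\cap f|}s\le\frac ts+m\,b^{-t/2},
\qquad\text{and also}\qquad
\frac1{b^2}\sum_a\pi(A_a)=\frac{sm}{b^2}.
\end{equation}

Finally, let $\Lambda'_a$ be a sum of some of the terms of $\Lambda_a$. Suppose that $\P(\Lambda'_a<x)\ge d^{-1/4}/4$ for a proportion at least $\alpha$ of the features. These features meet at least $\alpha b$ blocks. Choosing one in each such block and applying (S2) gives
\begin{equation}\label{eq:blocks}
\P(\Lambda'_a\ge x\text{ for all }a)\le\exp\big(-\alpha\,b\,d^{-1/4}/4\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coupon}]
Take $t=6$, $s=\lceil96/\eta\rceil$ and $\kappa=\eta/4$. For large $d$, the average of $\beta_a$ is at most $\eta/16+mb^{-3}\le\eta/12$. By Markov's inequality and \eqref{eq:averages}, at least a third of the features satisfy both $\beta_a\le\eta/4$ and $\pi(A_a)\le3sm/b^2$.

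For such a feature, \eqref{eq:tiltmean} gives $\E_{\Q_a}\Lambda_a\le\eta/2$, so $\Q_a(\Lambda_a<\eta)\ge1/2$. By Lemma~\ref{lem:thin}(ii), with $s\le97/\eta$ and $b^2\ge d/2$,
\[
\P(\Lambda_a<\eta)\ge\frac14\exp\Big(-\frac{12sm}{\eta b^2}\Big)\ge\frac14d^{-1/4}.
\]
The event $\hat G\succeq\eta G$ implies $\Lambda_a\ge\eta$ for all $a$. By \eqref{eq:blocks}, its probability is at most $\exp(-bd^{-1/4}/12)$, which is at most $\exp(-d^{1/5})$ for large $d$.
\end{proof}

For small $\eps$, Markov's inequality is too weak under $\Q_a$. We replace it by Chebyshev's inequality, after using Lemma~\ref{lem:anti} to control the weights.

\begin{proposition}\label{prop:sparse}
There is an absolute constant $d_0$ such that, if $d\ge d_0$, $\eps\le1/400$ and $\log(1/\eps)\le\log^2d$, then
\[
m_{\rm stable}(d,\eps)\ge c\,\frac{d\log^2d}{\eps^2\log(d/\eps)}.
\]
\end{proposition}

\begin{proof}
Take $t=\lceil2\log(20d^3/\eps^3)/\log b\rceil$ and $s=4t$. Then $s\asymp\log(d/\eps)/\log d\lesssim\log d$, so $s^4\le b$ for large $d$. Suppose that a stable design of size $m\le c_0\,d\log d/(s\eps^2)$ succeeds, where $c_0\le1$ is a small constant fixed below. Then $m\le d^2/\eps^2$, so
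\[
m\,b^{-t/2}\le\frac{\eps}{20d}.
\]

\textbf{Step 1} (Discarding heavy and crowded points). Let $F_e=g_e\mathbf 1_e\in\R^{b^2}$, so that $\sum_e\xi_eF_e=(\Lambda_a)_a$. Apply Lemma~\ref{lem:anti} with $r=\eps b$ and $\delta=1/2$. If $|e\cap f|<t$, then $|F_e-F_f|^2\ge\frac34|F_e|^2$, and $f$ is not a neighbour of $e$. By \eqref{eq:overlap}, the proportion of crowded points is at most $\eps/(10d)$.

Each point contributes $b^2/n$ in expectation to $\sum_a\Lambda_a$. The crowded points thus contribute at most $\eps/10$ in expectation, and at most $\eps$ with probability at least $0.9$. Let $\Lambda'_a$ be the part of $\Lambda_a$ due to light points. We conclude that, with probability at least $0.99-0.13-0.1=0.76$,
\begin{equation}\label{eq:lightgood}
\Lambda'_a\ge1-2\eps\quad\text{for all }a .
\end{equation}

\textbf{Step 2} (Choosing features). Put $V_a=\sum\pi_eg_e^2$, the sum being over the light points of $A_a$. Lemma~\ref{lem:anti} gives $\sum_aV_a\le208\,\eps^2b^2$. By \eqref{eq:averages}, the average of $\beta_a$ is at most $0.3$. Three applications of Markov's inequality show that a proportion at least $1-0.6-0.1-0.1=0.2$ of the features satisfy
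\[
\beta_a\le\tfrac12,\qquad V_a\le2080\,\eps^2,\qquad\pi(A_a)\le10sm/b^2 .
\]

\textbf{Step 3} (Thinning). For such a feature, take $\kappa=1-200\eps\ge1/2$. By \eqref{eq:tiltmean}, $\E_{\Q_a}\Lambda'_a\le1-100\eps$. The law $\Q_a$ is stable, so its coefficients $w_{ef}$ are nonnegative. With Lemma~\ref{lem:thin}(i), this gives $\Var_{\Q_a}\Lambda'_a\le V_a$. By Chebyshev's inequality,
\[
\Q_a(\Lambda'_a\ge1-2\eps)\le2080/98^2<1/2 .
\]
Lemma~\ref{lem:thin}(ii) now yields
\[
\P(\Lambda'_a<1-2\eps)\ge\tfrac14\exp(-C\eps^2sm/d)\ge\tfrac14d^{-1/4},
\]
provided that $c_0$ is small enough. By \eqref{eq:blocks}, the probability of \eqref{eq:lightgood} is at most $\exp(-bd^{-1/4}/20)$. For large $d$ this contradicts Step~1.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $d$ is bounded, or if $\log(1/\eps)>\log^2d$, the last factor of $\Phi$ is bounded and Proposition~\ref{prop:sphere} suffices. Otherwise,
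\[
\Phi(d,\eps)\le d\,\eps^{-\frac{2d}{d+2}}+\frac{d\log^2d}{\eps^2\log(d/\eps)}.
\]
Proposition~\ref{prop:sphere} handles the first term. Proposition~\ref{prop:sparse} handles the second when $\eps\le1/400$. When $1/400<\eps\le1/2$, the second term is $O(d\log d)$, and Theorem~\ref{thm:coupon} with $\eta=1/2$ applies.
\end{proof}

\section{Construction of an optimal kernel}\label{sec:upper}

Points with $z_i=0$ do not affect the costs. They can be placed in one extra block of the kernel, and we ignore them. Define
\[
\nu_i=\frac{\sigma_i}D,\qquad u_i=\frac{(G^+)^{1/2}z_i}{\sqrt{\sigma_i}},\qquad U_i=u_iu_i^\top-\frac ID .
\]
Then
\begin{equation}\label{eq:iso}
|u_i|=1,\qquad\sum_i\nu_i\le1,\qquad\sum_i\nu_iu_iu_i^\top\preceq\frac ID .
\end{equation}
The $U_i$ lie in the unit ball of the Euclidean space $\Sy$ of symmetric $D\times D$ matrices with trace zero.

\subsection{Quantizing the data}

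A \emph{quantizer} $Y$ assigns a matrix $Y_i\in\Sy$ to each point. Its \emph{size} is the number of distinct values, and its \emph{radius} is $\max_i|U_i-Y_i|$. Its \emph{residual} is the positive semi-definite operator $\cR_Y$ on $\Sy$ defined by
\[
\ip B{\cR_YB}=\sum_i\nu_i\ip B{U_i-Y_i}^2 .
\]
The trivial quantizer $Y_i=0$ has size $1$, radius at most $1$ and $\|\cR_Y\|\le1/D$, because $(u_i^\top Bu_i)^2\le|Bu_i|^2$. The main step of the construction improves this bound in all directions at once.

\begin{proposition}\label{prop:quant}
There is an absolute constant $C_1\ge4$ such that every data set has:
\begin{itemize}
\item[(a)] for each $s\ge1$, a quantizer of size at most $D^{C_1s}$ and radius at most $2$, with $\|\cR_Y\|\le4/(sD)$;
\item[(b)] for each $0<\delta\le1$, a quantizer of size at most $(C_1/\delta)^d$ and radius at most $2\delta$, with $\|\cR_Y\|\le4\delta^2/D^2$.
\end{itemize}
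\end{proposition}

\begin{proof}
We first control $\tr(W\cR_Y)$ for one positive semi-definite operator $W$ on $\Sy$ of trace $1$. Write $W=\sum_kB_k\otimes B_k$, with $B_k\in\Sy$ and $\sum_k|B_k|^2=1$.

\textbf{Step 1} (One operator $W$, case (a)). The matrix $H=\sum_kB_k^2$ is positive semi-definite with trace $1$. Let $h_i$ be the smallest element of $\{2^j/D:j\ge0\}$ that is at least $u_i^\top Hu_i$. The $h_i$ take at most $2+\log_2D$ values. Since $h_i\le2u_i^\top Hu_i+1/D$, \eqref{eq:iso} gives $\sum_i\nu_ih_i\le3/D$.

Consider the points with $h_i=h$, and put $J=(I+H/h)^{-1/2}$. Then $u_i=Ja_i$, where $|a_i|^2=1+u_i^\top Hu_i/h\le2$. With independent standard Gaussians $\gamma_k$, define
\[
\Gamma_i=\sum_k\gamma_k\ip{B_k}{U_i}=a_i^\top\Big(\sum_k\gamma_kJB_kJ\Big)a_i .
\]
We have $\sum_k(JB_kJ)^2\preceq JHJ\preceq hI$. The noncommutative Khintchine inequality states that $\E\|\sum_k\gamma_kA_k\|\le(2\|\sum_kA_k^2\|\log2D)^{1/2}$ for symmetric $D\times D$ matrices $A_k$ \citep[Theorem~4.1.1]{tropp}. Hence
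\[
\E\max_{i:\,h_i=h}\Gamma_i\le2\sqrt{2h\log2D}.
\]

Sudakov's inequality states that $N$ centred jointly Gaussian variables at mutual $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log N}$ \citep[Section~7.4]{vershynin}. The $L^2$ distance between $\Gamma_i$ and $\Gamma_j$ is $|W^{1/2}(U_i-U_j)|$. So a maximal set of points with $h_i=h$, separated by $\sqrt{h/(3s)}$ in this distance, has at most $D^{Cs}$ elements. Set $Y_i=U_j$, where $j$ is the element of this set nearest to $i$.

Doing this for each value of $h$ gives a quantizer of size at most $D^{Cs}$ and radius at most $2$, with
\[
\tr(W\cR_Y)=\sum_i\nu_i|W^{1/2}(U_i-Y_i)|^2\le\sum_i\frac{\nu_ih_i}{3s}\le\frac1{sD}.
\]

\textbf{Step 2} (One operator $W$, case (b)). Tile $\R^D$ by a uniformly shifted grid of cubes of side $\delta/\sqrt D$. The cubes that meet the unit sphere lie in the shell $1-\delta\le|x|\le1+\delta$, whose volume is at most $(2\pi e/D)^{D/2}\,2^DD\delta$. There are thus at most $(C/\delta)^d$ of them.

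Let $u_i+\omega_i$ be the centre of the cube containing $u_i$, and let $Y_i$ be the traceless part of $(u_i+\omega_i)(u_i+\omega_i)^\top$. Since $|\omega_i|\le\delta/2$, the radius is at most $2\delta$. For each $i$, the coordinates of $\omega_i$ are independent, centred and uniform, with variance $\alpha=\delta^2/(12D)$. For $B\in\Sy$, symmetry and $\tr B=0$ give
\[
\E\ip B{Y_i-U_i}^2=\E\big(2\omega_i^\top Bu_i+\omega_i^\top B\omega_i\big)^2\le4\alpha|Bu_i|^2+2\alpha^2|B|^2 .
\]
By \eqref{eq:iso}, $\E\tr(W\cR_Y)\le4\alpha/D+2\alpha^2\le\delta^2/(2D^2)$. So $\tr(W\cR_Y)\le\delta^2/D^2$ with probability at least $1/2$.

\textbf{Step 3} (Averaging). Put $(\rho,\tau)=(2,1/(sD))$ in case (a), and $(\rho,\tau)=(2\delta,\delta^2/D^2)$ in case (b). Let $N$ be the corresponding bound on the size. For every $W$ we have a quantizer of size at most $N$ and radius at most $\rho$, with $\tr(W\cR_Y)\le\tau$. Since $\dim\Sy\le D^2$, it satisfies
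\[
|\cR_Y-\tau I|\le\tr\cR_Y+\tau D\le2\rho^2 .
\]

We now use the approachability argument of \citet{blackwell}. Given quantizers $Y^1,\dots,Y^j$, let $P_j$ be the positive part of $\sum_{l\le j}(\cR_{Y^l}-\tau I)$. Choose $Y^{j+1}$ for $W=P_j/\tr P_j$, or for any $W$ if $P_j=0$. The norm of the positive part of an operator is its distance to the negative semi-definite cone. Hence
\[
|P_{j+1}|^2\le|P_j+\cR_{Y^{j+1}}-\tau I|^2\le|P_j|^2+4\rho^4,
\]
the cross term being nonpositive by the choice of $Y^{j+1}$. After $T=\lceil4\rho^4/\tau^2\rceil$ rounds, $|P_T|\le T\tau$, and so
\[
\frac1T\sum_{l\le T}\cR_{Y^l}\preceq2\tau I .
\]

\textbf{Step 4} (Rounding). At most $\rho^4/\tau^2$ points have $\nu_i>\tau^2/\rho^4$. For these, set $Y_i=U_i$. For each other point, independently, set $Y_i=Y_i^l$ with $l$ uniform in $\{1,\dots,T\}$. Then $\E\cR_Y\preceq2\tau I$. By independence,
\[
\E|\cR_Y-\E\cR_Y|^2\le\sum_{i:\,\nu_i\le\tau^2/\rho^4}\nu_i^2\rho^4\le\tau^2 .
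\]
So $\|\cR_Y\|\le4\tau$ with probability at least $3/4$. The radius is at most $\rho$, and the size is at most $6N\rho^4/\tau^2$. The ratio $\rho^4/\tau^2$ equals $16s^2D^2$ in case (a) and $16D^4$ in case (b). In both cases it is absorbed by enlarging $C_1$.
\end{proof}

\subsection{From a quantizer to a projective DPP}

Fix a quantizer of size $N$ and a number $M\ge1$. Start from singletons, and repeatedly merge two sets that have the same value of $Y$ and each have $\nu$-mass at most $1/(2M)$. Call the final sets \emph{strata}. There are at most $N+2M$ of them, and every stratum that is not a singleton has mass at most $1/M$. Define
\begin{equation}\label{eq:kernel}
K_{ij}=\frac{\sqrt{\nu_i\nu_j}}{\nu(A)}\quad\text{if $i$ and $j$ lie in the same stratum $A$},\qquad K_{ij}=0\quad\text{otherwise}.
\end{equation}
This is a projection with one rank-one block per stratum. Its DPP draws one point from each stratum, independently, with probabilities $\pi_i=\nu_i/\nu(A)$. The link between block-diagonal kernels and stratification appears in \citet{lm}. The fixed-dimensional rate for stratified integration goes back to \citet{haber}.

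To analyse this DPP we need a matrix inequality in which the logarithm multiplies the norm of the covariance, and not the matrix variance. Such inequalities are due to \citet{bbvh} and \citet{bvh}. The idea of shrinking that covariance in order to remove a logarithm was used in discrepancy theory by \citet{bjm}.

\begin{lemma}\label{lem:matrix}
Let $Z_j$ be finitely many independent centred symmetric $D\times D$ random matrices, each taking finitely many values. Suppose that
\[
\|Z_j\|\le R,\qquad\Big\|\sum_j\E Z_j^2\Big\|\le\varsigma^2,\qquad\sum_j\E\ip B{Z_j}^2\le v^2|B|^2\quad\text{for all }B\in\R^{D\times D}.
\]
Then $X=\sum_jZ_j$ satisfies, for every integer $q\ge1$,
\[
\E\tr X^{2q}\le D\Big(2\sqrt{\varsigma^2+2qv^2}+qR\Big)^{2q}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:matrix}, uses creation and annihilation operators. This approach to matrix concentration is developed by \citet{fock}, and we claim no novelty for the lemma. We include it because the precise power of $q$ matters here.

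\begin{proposition}\label{prop:error}
Suppose that the quantizer has radius at most $\rho$ and $\|\cR_Y\|\le\tau$. With probability at least $0.99$, the DPP with kernel \eqref{eq:kernel} is a coreset with relative error at most
\begin{equation}\label{eq:error}
C\left(\sqrt{\frac{\min(D,D^3\tau)}M}+D\sqrt{\frac{\tau\log D}M}+\frac{D\rho\log D}M\right).
\end{equation}
\end{proposition}

\begin{proof}
The relative error is the norm of $X=(G^+)^{1/2}(\hat G-G)(G^+)^{1/2}$. If $i_A$ is the point drawn from stratum $A$, then
\[
X=\sum_AZ_A,\qquad Z_A=D\,\nu(A)\,(U_{i_A}-\E U_{i_A}).
\]
Singletons contribute nothing, so we may assume $\nu(A)\le1/M$. Since $Y$ is constant on $A$, we have $\|Z_A\|\le2D\rho/M$. Since the mean minimizes the mean squared deviation,
\[
\sum_A\E\ip B{Z_A}^2\le\frac{D^2}M\sum_i\nu_i\ip B{U_i-Y_i}^2\le\frac{D^2\tau}M|B|^2 .
\]
We may therefore take $v^2=D^2\tau/M$.

Applying this bound to $B=e_ax^\top$, where $e_a$ runs over the coordinate vectors, and summing over $a$ gives $\|\sum_A\E Z_A^2\|\le Dv^2$. Also $\E Z_A^2\preceq D^2\nu(A)\sum_{i\in A}\nu_iu_iu_i^\top$, so \eqref{eq:iso} gives $\|\sum_A\E Z_A^2\|\le D/M$. Apply Lemma~\ref{lem:matrix} with $q=\lceil\log(100D)\rceil$, and then Markov's inequality.
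\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $C_2$ be a large absolute constant. We distinguish two cases.

\emph{Case 1: $\eps^{-2/(d+2)}\le C_1$.} Here $\eps^{-2}\le C_1^2\,\eps^{-2d/(d+2)}$. Put
\[
s=\max\Big(1,\frac{\log(1/\eps)}{C_1\log D}\Big)\asymp\frac{\log(D/\eps)}{\log D},\qquad
M=\frac{C_2D}{\eps^2}\Big(1+\frac{\log D}s\Big).
\]
If $s=1$, use the trivial quantizer. Otherwise use Proposition~\ref{prop:quant}(a), which gives size at most $1/\eps$. In both cases $N\le M$, and we may take $\rho=2$ and $\tau=4/(sD)$. The first two terms of \eqref{eq:error} are $O(\eps/\sqrt{C_2})$. The third is $O(\eps^2s/C_2)$, which is $O(\eps/C_2)$ because $s\le1/\eps$.

\emph{Case 2: $\eps^{-2/(d+2)}>C_1$.} Put
\[
\delta=C_1\eps^{2/(d+2)}<1,\qquad M=C_2D\,\eps^{-2d/(d+2)}.
\]
Proposition~\ref{prop:quant}(b) gives $N\le\eps^{-2d/(d+2)}\le M$, with $\rho=2\delta$ and $\tau=4\delta^2/D^2$. Since $M\ge4^dD\ge D\log^2D$, each term of \eqref{eq:error} is $O(\delta\sqrt{D/M})=O(\eps/\sqrt{C_2})$.

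In both cases the error is at most $\eps$ once $C_2$ is large enough. The number of points is at most $N+2M+1\lesssim\Phi(d,\eps)$.
\end{proof}

\subsection{Implementation}

The proof gives the following algorithm.
\begin{enumerate}
\item Compute the sensitivities $\sigma_i$ and the unit vectors $u_i$. Choose $M$, and $s$ or $\delta$, as above.
\item Unless the trivial quantizer is used, run the $T$ rounds of Step~3 in the proof of Proposition~\ref{prop:quant}. Each round uses greedy nets in case (a), or a randomly shifted grid in case (b). Then round as in Step~4.
\item Form the strata. Draw one point from each, proportionally to its sensitivity, and give it weight $1/\pi_i$.
\end{enumerate}
In Case 1 we have $s\lesssim d$, so $T=O(d^4)$ in both cases. Each random choice made in building the quantizer can be checked, and succeeds with probability at least $1/2$. With exact arithmetic and eigendecompositions, the expected running time is thus polynomial in $n$ and $d$. We have not tried to optimize it.

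\section{Conclusion}\label{sec:concl}

For linear regression with importance sampling weights, the worst-case benefit of DPPs is now known up to absolute constants. It is bounded at inverse-polynomial accuracy. It grows to a factor $\log d$ as $\log(1/\eps)$ goes from $\log d$ to $\log^2d$, and it includes a growing power of $1/\eps$ once $\eps$ is exponentially small in $d$. No stable design does better than a block-diagonal projective DPP by more than a constant factor.

Two questions remain. The first is whether simple sample-dependent weights, such as the Voronoi weights tested by \citet{tba}, escape Theorem~\ref{thm:coupon}. The second is the corresponding formula for $k$-means, jointly in $k$, $d$ and $\eps$. Lemmas~\ref{lem:anti} and~\ref{lem:thin} do not depend on the cost function and may be useful there.

\appendix

\section{Proof of two lemmas on stable designs}\label{app:stable}

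\begin{proof}[Proof of Lemma~\ref{lem:anti}]
We follow the classical route from characteristic functions to concentration functions \citep{esseen}. A determinantal representation takes the place of independence.

\textbf{Step 1} (Characteristic function). Add the coordinate $\xi_0$ of (S3), so that $p$ is stable and homogeneous of degree $k$. We claim that, for all $\phi\in\R^{n+1}$,
\begin{equation}\label{eq:char}
\Big|\E\exp\Big({\rm i}\sum_j\phi_j\xi_j\Big)\Big|^2\le e^{-V},\qquad V=\sum_{i,j=0}^nw_{ij}\big(1-\cos(\phi_i-\phi_j)\big).
\end{equation}
Consider the real form $f(x_0,x_1,x_2)=p(x_0\mathbf 1+x_1\cos\phi+x_2\sin\phi)$ of degree $k$, with $\cos$ and $\sin$ applied coordinatewise. It satisfies $f(1,0,0)=1$. By stability, it has only real zeros in $x_0$ when $x_1,x_2$ are real. The Helton--Vinnikov theorem \citep{hv,lpr} states that any such form can be written
\[
f(x_0,x_1,x_2)=\det(x_0I+x_1A+x_2B),
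\]
with real symmetric $k\times k$ matrices $A$ and $B$.

Note that $w_{ij}=-\partial_i\partial_j\log p(\mathbf 1)$. Differentiating $\log f$ twice at $(1,0,0)$ gives
\[
\tr A^2=\sum_{i,j}w_{ij}\cos\phi_i\cos\phi_j,\qquad \tr B^2=\sum_{i,j}w_{ij}\sin\phi_i\sin\phi_j .
\]
Since $\sum_{i,j}w_{ij}=k$, the squared singular values $\lambda_1,\dots,\lambda_k$ of $A+{\rm i}B$ sum to $k-V$. The left side of \eqref{eq:char} equals
\[
|f(0,1,{\rm i})|^2=\prod_l\lambda_l\le\exp\Big(\sum_l(\lambda_l-1)\Big)=e^{-V}.
\]

\textbf{Step 2} (Gaussian averaging). Put $F_0=0$ and $\phi_j=\ip\gamma{F_j}$, where $\gamma$ is a centred Gaussian vector with covariance $I/(200r^2)$. Let $S,S'$ be independent copies of $\sum_j\xi_jF_j$. Averaging \eqref{eq:char} over $\gamma$ gives
\[
\E e^{-V}\ge\E\exp\Big(-\frac{|S-S'|^2}{400r^2}\Big)\ge0.99^2e^{-0.01}>0.97 .
\]
For a centred Gaussian variable $\psi$, with $y=\E\cos\psi$, one has
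\[
\E(1-\cos\psi)^2=\tfrac12(1-y)^2(y^2+2y+3)\le3(1-y)^2 .
\]
Since $w_{ij}\ge0$, Minkowski's inequality gives $\E V^2\le3(\E V)^2$.

Suppose that $\E V\ge0.032$, and put $V'=0.032\,V/\E V\le V$. Then
\[
\E(1-e^{-V})\ge\E(V'-V'^2/2)\ge0.032-\tfrac32(0.032)^2>0.03,
\]
a contradiction. Hence
\[
\sum_{i,j=0}^nw_{ij}\Big(1-\exp\Big(-\frac{|F_i-F_j|^2}{400r^2}\Big)\Big)=\E V<0.032 .
\]

\textbf{Step 3} (Points that are not crowded). Let $i\ge1$ be such a point. By \eqref{eq:w}, its neighbours carry at most $\pi_i/2$ of the sum $\sum_jw_{ij}=\pi_i$. Every other index $j$, including $j=0$, satisfies $|F_i-F_j|\ge\delta|F_i|$. Since $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$,
\[
\sum_{i\text{ not crowded}}\pi_i\min\Big(1,\frac{\delta^2|F_i|^2}{400r^2}\Big)\le0.128 .
\]
The heavy terms bound the expected number of heavy points drawn. The light terms give the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
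(i) Let $\zeta(\kappa)$ be the vector equal to $\kappa$ on $A$ and to $1$ elsewhere. Consider the real rational function
\[
f(\kappa)=\frac{\partial_ip}{p}(\zeta(\kappa))=\frac{\E[\xi_i\kappa^{N_A-1}]}{\E\kappa^{N_A}}.
\]
It vanishes at infinity, and by (S1) its poles lie in $(-\infty,0]$.

Suppose that all coordinates of $\zeta$ lie in the open upper half-plane. Then $\partial_ip/p$ is a sum of terms $1/(\zeta_i-\lambda)$, where the roots $\lambda$ satisfy $\operatorname{Im}\lambda\le0$ by stability. So its imaginary part is nonpositive. By continuity, $\operatorname{Im}f\le0$ on the upper half-plane. This forces the poles of $f$ to be simple, with positive residues:
\[
f(\kappa)=\sum_l\frac{c_l}{\kappa+r_l},\qquad c_l>0,\quad r_l\ge0 .
\]
It follows that $\E_\Q\xi_i=\kappa f(\kappa)$ is concave in $\kappa>0$. At $\kappa=1$, its value is $\pi_i$ and its derivative is $\Cov(\xi_i,N_A)=\pi_i-\sum_{j\in A}w_{ij}$. The tangent line at $1$ gives the first inequality, and \eqref{eq:w} gives the second.

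(ii) By Cauchy--Schwarz, $\Q(E)^2\le\P(E)\,\E\kappa^{2N_A}/(\E\kappa^{N_A})^2$. Let $p_l$ be the Bernoulli parameters in (S1), whose sum is $\pi(A)$. Then
\[
\frac{\E\kappa^{2N_A}}{(\E\kappa^{N_A})^2}=\prod_l\Big(1+\frac{p_l(1-p_l)(1-\kappa)^2}{(1-p_l+p_l\kappa)^2}\Big)\le\exp\Big(\frac{(1-\kappa)^2}\kappa\,\pi(A)\Big),
\]
because $1-p_l+p_l\kappa$ is at least $1-p_l$ and at least $\kappa$.
\end{proof}

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

\textbf{Step 1} (An algebraic inequality). For each $j$, choose an orthonormal basis $(\chi_\alpha)_{\alpha\in I_j}$ of the centred real functions of $Z_j$, with disjoint index sets $I_j$. Write $Z_j=\sum_{\alpha\in I_j}\chi_\alpha A_\alpha$. The last hypothesis reads $\sum_\alpha\ip B{A_\alpha}^2\le v^2|B|^2$. By duality, $|\sum_\alpha x_\alpha A_\alpha|\le v|x|$ for every real vector $x$.

Given vectors $y_\alpha\in\R^D$, put $B_a=\sum_\alpha y_\alpha(a)A_\alpha$ for $1\le a\le D$. By Cauchy--Schwarz,
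\begin{equation}\label{eq:swap}
\Big|\sum_{\alpha,\beta}\ip{A_\alpha y_\beta}{A_\beta y_\alpha}\Big|
=\Big|\sum_{a,b}\ip{B_be_a}{B_ae_b}\Big|
\le\sum_a|B_a|^2\le v^2\sum_\alpha|y_\alpha|^2 .
\end{equation}

\textbf{Step 2} (Decomposition). Let $\mathcal H$ be the space of $\R^D$-valued functions of the $Z_j$, with inner product $(f,g)=\E\ip fg$ and norm $\|\cdot\|_2$. Let $E_j$ be the operator that averages over $Z_j$, and let $Q_j=I-E_j$. These are commuting orthogonal projections. Let $\mathcal H_k$ be the sum of the eigenspaces of $\sum_jQ_j$ with eigenvalue at most $k$. Thus $\sum_j\|Q_jf\|_2^2\le k\|f\|_2^2$ for $f\in\mathcal H_k$.

Since $E_jZ_jE_j=0$, multiplication by $X$ decomposes as
\[
X=T+T^*+S,\qquad T=\sum_jZ_jE_j,\qquad S=\sum_jQ_jZ_jQ_j .
\]
As $Z_j$ commutes with $E_i$ for $i\ne j$, the operators $T$, $T^*$ and $S$ change the eigenvalue of $\sum_jQ_j$ by $+1$, $-1$ and $0$. The operator $S$ is self-adjoint, and $|(f,Sf)|\le R\sum_j\|Q_jf\|_2^2$. So its norm on $\mathcal H_q$ is at most $qR$.

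\textbf{Step 3} (The norm of $T$). Let $f\in\mathcal H_q$, and expand $\|Tf\|_2^2$. By Jensen's inequality, the diagonal terms satisfy
\[
\sum_j\|Z_jE_jf\|_2^2=\sum_j\big(E_jf,(\E Z_j^2)E_jf\big)\le\sum_j\big(f,(\E Z_j^2)f\big)\le\varsigma^2\|f\|_2^2 .
\]
For $\alpha\in I_j$, put $y_\alpha=E_j(\chi_\alpha f)$. Then $\sum_{\alpha\in I_j}\|y_\alpha\|_2^2=\|Q_jf\|_2^2$.

If $g$ does not depend on $Z_i$ and $g'$ does not depend on $Z_j$, then $(g,g')=(E_jg,E_ig')$. Using this twice, we get for $i\ne j$
\begin{align*}
(Z_iE_if,Z_jE_jf)&=\sum_{\alpha\in I_i,\,\beta\in I_j}(A_\alpha\chi_\beta E_if,\;A_\beta\chi_\alpha E_jf)\\
&=\sum_{\alpha\in I_i,\,\beta\in I_j}(A_\alpha E_iy_\beta,\;A_\beta E_jy_\alpha)
=\sum_{\alpha\in I_i,\,\beta\in I_j}(A_\alpha y_\beta,\;A_\beta y_\alpha).
\end{align*}
The sum of the last expression over $i\ne j$ is the sum over all pairs $(\alpha,\beta)$, minus the sums over the sets $I_j\times I_j$. Apply \eqref{eq:swap} pointwise to each of these sums. The off-diagonal terms then total at most $2v^2\sum_j\|Q_jf\|_2^2\le2qv^2\|f\|_2^2$.

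Hence $T$ has norm at most $\sqrt{\varsigma^2+2qv^2}$ on $\mathcal H_q$. So does $T^*$, because $T^*f\in\mathcal H_q$ and $\|T^*f\|_2^2=(f,TT^*f)$.

\textbf{Step 4} (Moments). The constant functions $e_a$ lie in $\mathcal H_0$, so $X^ke_a\in\mathcal H_k$ for all $k$. Therefore
\[
\E\tr X^{2q}=\sum_{a=1}^D\|X^qe_a\|_2^2\le D\Big(2\sqrt{\varsigma^2+2qv^2}+qR\Big)^{2q}.\tag*{$\square$}
\]

\end{document}
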